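# The Proximal Mapping of the 1-path-norm at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Latorre, Rolland, Hallak and Cevher (2020) computed the proximal mapping of the 1-path-norm for networks with one hidden layer, and left deeper networks open. We sharpen their theorem and study its extension to any number $L$ of weight layers. For $L=2$ we give an exact algorithm of optimal order of complexity, which is linear for a bounded number of outputs. For every $L$ we solve the proximal problem within a factor $(1+\varepsilon)L/2$ of its global optimum in polynomial time, and within $1+\varepsilon$ when the hidden widths are bounded. Some loss is necessary: from $L=3$ on, a factor $1.17$ is NP-hard. Under the Unique Games Conjecture, every factor below $L/3$ is NP-hard, so our guarantee is optimal up to a factor $3/2$.

## 1. Introduction

The 1-path-norm of a neural network sums, over all paths from an input to an output, the absolute product of the weights on the path. It controls statistical capacity (Neyshabur et al., 2015) and bounds the Lipschitz constant (Latorre et al., 2020; 2023), which makes it an attractive regularizer. It is neither smooth nor convex, so each step of a proximal gradient method poses a global optimization problem.

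Latorre et al. (2020) solved this problem exactly for one hidden layer. With $m$ inputs and $p\le m$ outputs, their algorithm spends $O(m\log m+mp)$ operations per hidden neuron. It relies on the problem splitting over the hidden neurons, which fails with a second hidden layer. Later work on deep networks calls the proximal problem intractable and reformulates it as a differentiable one (Latorre et al., 2023). To our knowledge, neither a global guarantee nor a hardness proof is known for general deep networks.

This raises two questions: *what does the proximal mapping of a shallow network really cost, and how much of its tractability survives with $L$ layers of weights?* Our contributions are the following.

**Shallow networks.** We compute the exact mapping with $O(m\log(p+1))$ operations per hidden neuron, and prove a matching lower bound (Theorem 1).

**Deep networks.** For arbitrary depth, widths and regularization strength, we find in polynomial time a point whose proximal objective is at most $(1+\varepsilon)L/2$ times the optimum (Theorem 2). For bounded hidden widths the factor is $1+\varepsilon$ at any depth (Theorem 3).

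**Hardness.** Unless P = NP, $L=2$ is the largest depth at which the mapping is computable in polynomial time for all inputs. Under the Unique Games Conjecture (UGC), the best achievable factor for $L\ge3$ lies between $\max\{L,4\}/3$ and $L/2$ (Theorem 4). We do not determine the exact constant.

## 2. Problem Setup

Consider a network $W_L\sigma(W_{L-1}\cdots\sigma(W_1\,\cdot))$ with $L\ge2$. Collect its weights in a vector $w=(w_e)$ indexed by the edges. The 1-path-norm is
$$g(w)=\mathbf 1^T|W_L|\cdots|W_1|\mathbf 1=\sum_{\text{paths }\pi}\ \prod_{e\in\pi}|w_e|.$$
Given $y$ and $\lambda>0$, the proximal mapping $\operatorname{prox}_{\lambda g}(y)$ is the set of minimizers of the coercive function
$$\Phi(w)=\tfrac12\|w-y\|^2+\lambda g(w).\tag{1}$$
We write $\Phi^*$ for the minimum. Since $g$ ignores signs, we solve the problem for $|y|$ and restore the signs afterwards. From now on $y\ge0$. We also assume $g(y)>0$, as otherwise $y$ is the solution.

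**Lemma 1 (Localization).** *Every minimizer satisfies $0\le w\le y$. If $y_{\min}$ is the least positive entry of $y$, then*
$$\Phi^*\ge\phi_0:=\min\{y_{\min}^2/8,\ \lambda2^{-L}g(y)\}.$$

*Proof.* Projecting an outside point onto the box $[0,y]$ brings it strictly closer to $y$ and does not increase $g$. Inside the box, either $w_e<y_e/2$ for some $e$, or $g(w)\ge2^{-L}g(y)$. ∎

In Section 3 we count arithmetic operations and comparisons. In Sections 4 and 5 the data are rational and we count bit operations. Note that $\phi_0$ has polynomial encoding length.

## 3. Computing the Proximal Mapping

Let $L=2$, with $m$ inputs, $n$ hidden neurons and $p$ outputs. As Latorre et al. (2020) observed, (1) splits into one problem per hidden neuron:
$$\min_{v\in\mathbb R_+^p,\ w\in\mathbb R_+^m}\ \tfrac12\|v-x\|^2+\tfrac12\|w-y\|^2+\lambda\|v\|_1\|w\|_1.\tag{2}$$
Here $x,y\ge0$ are the given outgoing and incoming weights of the neuron. By symmetry we assume $p\le m$.

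We sort only the shorter vector, so that $x_1\ge\dots\ge x_p\ge x_{p+1}:=0$. Put
$$X_k=\sum_{i\le k}x_i,\qquad \tau_k=\lambda(X_k-kx_{k+1}),\qquad I_k=[\tau_{k-1},\tau_k].$$
Then $\tau_0=0$ and $|I_k|=\lambda k(x_k-x_{k+1})$. For $\tau\in I_k$ define
$$\xi(\tau)=\frac{X_k-\tau/\lambda}{k},\qquad A(\tau)=\frac k2\xi(\tau)^2+\frac12\sum_{i>k}x_i^2,\qquad G_y(\tau)=\frac12\sum_j(y_j-\tau)_+^2.$$
The definitions agree at common endpoints. Let $F=A-G_y$.

**Lemma 2 (Scalar reduction).** *The optimal value of (2) is $\frac12\|y\|^2+\min_{[0,\tau_p]}F$. Any minimizer $\tau$ gives the solution $v=(x-\xi(\tau))_+$, $w=(y-\tau)_+$.*

*Proof.* Fix $\tau=\lambda\|v\|_1$. By Lemma 1 it suffices to consider $\tau\le\lambda\|x\|_1=\tau_p$. The best $v$ is the projection of $x$ onto a simplex, which is $(x-\xi(\tau))_+$ and costs $A(\tau)$. The best $w$ is $(y-\tau)_+$, for which the other two terms sum to $\frac12\|y\|^2-G_y(\tau)$. ∎

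The function $F$ is continuously differentiable, with
$$F'(\tau)=-\xi(\tau)/\lambda+\sum_j(y_j-\tau)_+.$$
Although $F$ need not be convex, *its derivative is convex on each $I_k$*. Let $c_k$ be the largest point of $I_k$ at which $F'\le0$, if there is one.

**Lemma 3 (Candidates).** *The minimum of $F$ is attained at $0$ or at some $c_k$.*

*Proof.* If $\tau>0$ is a minimizer and $\tau\in I_k$, then $F'(\tau)\le0$. By convexity $F'\le0$ on $[\tau,c_k]$, so $F(c_k)\le F(\tau)$. ∎

By the *statistics* of a list we mean its length, its sum and its sum of squares. Let $B_k$ be the list of entries of $y$ in $(\tau_{k-1},\tau_k]$.

**Lemma 4 (Search without sorting).** *Given $B_k$ and the statistics of the entries exceeding $\tau_k$, one can compute in $O(1+|B_k|)$ operations a point of $I_k$, together with its value of $F$, that equals $c_k$ whenever $c_k$ exists.*

*Proof.* The case $|I_k|=0$ is immediate. Otherwise we maintain an interval $[\alpha,\beta]$, initially $I_k$, that contains $c_k$ if it exists. We also keep the list of entries in $(\alpha,\beta)$ and the statistics of the entries that are at least $\beta$.

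In time linear in the list, find its median $c$ (Blum et al., 1973) and evaluate $F'(c)$ and the right derivative $F''(c+)$.

- If $F'(c)\le0$, then $c_k\ge c$. Set $\alpha=c$.
- If $F'(c)>0$ and $F''(c+)<0$, convexity gives $F'>0$ on $[\tau_{k-1},c]$. Set $\alpha=c$.
- Otherwise $F'>0$ on $[c,\tau_k]$. Set $\beta=c$.

Each step at least halves the list, so the total work is linear. Once the list is empty, $F$ is a known quadratic on $[\alpha,\beta]$. Return the largest point of this interval with $F'\le0$, or $\alpha$ if there is none. ∎

> **Algorithm 1: Shallow proximal mapping**
> 1. Sort $x$. Compute all $X_k$, $\tau_k$ and $\sum_{i>k}x_i^2$.
> 2. Locate each $y_j$ among the $\tau_k$ by binary search. Form the lists $B_k$ and, by suffix sums, the statistics needed in Lemma 4.
> 3. Apply Lemma 4 for $k=1,\dots,p$.
> 4. Among the resulting points and $0$, pick the $\tau$ with least $F(\tau)$. Return $(x-\xi(\tau))_+$ and $(y-\tau)_+$.

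**Theorem 1 (Optimal prox computation).** *For $L=2$, applying Algorithm 1 to each hidden neuron gives an exact minimizer of (1) in*
$$O\big(n(m+p)\log(1+\min\{m,p\})\big)$$
*operations. Every algebraic computation tree that computes an exact minimizer has depth of at least this order.*

*Proof.* Correctness follows from Lemmas 2–4. The operations are counted below, and the lower bound is proved in Appendix A. ∎

**Time complexity of Algorithm 1.** Steps 1 and 2 cost $O(m\log(p+1))$, and steps 3 and 4 cost $O(m)$. Prefix sums alone would reduce the algorithm of Latorre et al. to the cost $O(m\log m)$ of sorting $y$. Lemma 4 avoids that sort.

## 4. Multilayer Networks

For $L\ge3$ the problem no longer splits. We turn it into a covering problem, in which one pays either for deleting pieces of edges or for the paths that remain.

Fix $\delta\in(0,1]$ with $1/\delta$ an integer. Let $J$ be the least positive integer with $\frac12\|y\|^2(1+\delta)^{-2J}\le\delta\phi_0$. It is polynomial in the input length and $1/\delta$.

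For each edge with $y_e>0$, cut $[0,y_e]$ at the points $y_e(1+\delta)^{-j}$, $1\le j\le J$. We call the resulting intervals the *strands* of $e$, and denote the set of all strands by $\mathcal A$. A strand $a=[\alpha,\beta]$ has size $d_a=\beta-\alpha$ and cost $c_a=\int_\alpha^\beta u\,du$.

Regard the strands of $e$ as parallel copies of $e$. A *route* is an input–output path in this multigraph. For a route $\pi$ and $x\in\mathbb R_+^{\mathcal A}$, write $d(\pi)=\prod_{a\in\pi}d_a$ and $x(\pi)=\sum_{a\in\pi}x_a$. Our relaxation is the convex function
$$\Psi(x)=\sum_ac_ax_a+\lambda\sum_{\text{routes }\pi}d(\pi)\,(1-x(\pi))_+.$$
For $S\subseteq\mathcal A$, let $w(S)_e$ be the total size of the strands of $e$ outside $S$.

**Lemma 5 (Discretization).** *Every $S$ satisfies $\Phi(w(S))\le\Psi(\mathbf 1_S)$. Some $S^*$ satisfies $\Psi(\mathbf 1_{S^*})\le(1+\delta)^3\Phi^*$.*

*Proof.* Expanding the products in $g$ gives
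$$\Psi(\mathbf 1_S)=\sum_{a\in S}c_a+\lambda g(w(S)).\tag{3}$$
The integral of $u$ over a subset of $\mathbb R_+$ of measure $s$ is at least $s^2/2$. Hence the strands of $e$ in $S$ cost at least $\frac12(y_e-w(S)_e)^2$, which proves the first claim.

For the second, take a minimizer $w^*$. Round $y_e-w^*_e$ up to the nearest number $u_e$ of the form $y_e(1+\delta)^{-j}$ with $0\le j\le J$. Let $S^*$ consist of the strands of each $e$ that lie in $[0,u_e]$. Then $w(S^*)\le w^*$, and
$$\sum_{a\in S^*}c_a=\tfrac12\sum_eu_e^2\le\tfrac12(1+\delta)^2\|y-w^*\|^2+\delta\phi_0.$$
Now use (3) and $\phi_0\le\Phi^*$. ∎

We round with the thresholds that Lovász (1975) used for vertex cover in $L$-partite hypergraphs; see also Aharoni et al. (1996). The additional fact we need is that partly covered routes lose the same factor as the costs.

**Lemma 6 (Rounding).** *Given a rational $x\ge0$, one can find in polynomial time a set $S$ with $\Psi(\mathbf 1_S)\le\frac L2\Psi(x)$.*

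*Proof.* Draw $u$ uniformly from $[0,1)$. Group the layers into pairs and at most one triple. Assign the values $(u,1-u)$ to each pair and $(u,\{u+\frac12\},1-\{2u\})$ to the triple, where braces denote fractional parts. Multiplying by $2/L$ gives thresholds $t_1,\dots,t_L$, each uniform on $[0,2/L]$, with $\sum_lt_l=1$.

Put a strand $a$ of layer $l$ into $S$ if $x_a\ge t_l$. This has probability at most $\frac L2x_a$. If a route $\pi=(a_1,\dots,a_L)$ avoids $S$, then $t_l>x_{a_l}$ for all $l$, and so
$$x_{a_1}<t_1=1-\sum_{l\ge2}t_l<x_{a_1}+1-x(\pi).$$
This has probability at most $\frac L2(1-x(\pi))_+$. Therefore $\mathbb E\,\Psi(\mathbf 1_S)\le\frac L2\Psi(x)$.

As $u$ varies, $S$ changes at only $O(|\mathcal A|)$ explicit points. Evaluate (3) on all the resulting sets and keep the best. ∎

There can be exponentially many routes. The next lemma lets us minimize $\Psi$ without evaluating it.

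**Lemma 7 (Affine minorants).** *Given a rational $x\in[0,1]^{\mathcal A}$, one can compute in polynomial time a point $\hat x\ge0$ and an affine function $\psi_x\le\Psi$ such that $\Psi(\hat x)\le(1+\delta)\psi_x(x)$.*

*Proof.* Let $Q=L/\delta$ and $\hat x_a=\lfloor(1+\delta)Qx_a\rfloor/Q$. Let $\Pi$ be the set of routes with $\hat x(\pi)<1$, and put
$$\psi_x(z)=\sum_ac_az_a+\lambda\sum_{\pi\in\Pi}d(\pi)(1-z(\pi)).$$
Clearly $\psi_x\le\Psi$. We have $\hat x\le(1+\delta)x$, and every route satisfies
$$1-\hat x(\pi)\le1-(1+\delta)x(\pi)+L/Q=(1+\delta)(1-x(\pi)).$$
Summing gives $\Psi(\hat x)\le(1+\delta)\psi_x(x)$.

To compute $\psi_x$, give strand $a$ the integer length $Q\hat x_a$. For each neuron and each $k<Q$, a forward pass computes the total $d$-weight of the partial routes of length $k$ from the inputs to that neuron. A backward pass does the same from the outputs. These tables give $\sum_{\pi\in\Pi}d(\pi)$ and every $\sum_{\pi\in\Pi,\,\pi\ni a}d(\pi)$. All numbers have polynomial length, because the $d_a$ have a common denominator of polynomial length. ∎

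We use the central-cut ellipsoid method in the following form (Grötschel et al., 1988, Theorem 3.2.1). Given $\nu>0$, it makes rational queries $x$ and runs in oracle-polynomial time in $|\mathcal A|$ and $\log(1/\nu)$. If every query is answered by a vector $h\ne0$ with $h^T(z-x)\le0$ for all $z$ in a closed convex set $K\subseteq[0,1]^{\mathcal A}$, then $\operatorname{vol}K\le\nu$.

> **Algorithm 2: Multilayer proximal mapping**
> 1. Set $\delta=1/\lceil10/\varepsilon\rceil$ and $\kappa=\delta\phi_0/(\frac12\|y\|^2+\lambda g(y))$. Build the strands.
> 2. Run the ellipsoid method with $\nu=\kappa^{|\mathcal A|}/2$. Answer a query outside the cube by a violated bound. Answer a query $x$ in the cube by $\nabla\psi_x$, and end the run if this vector is zero.
> 3. For each query $x$ in the cube, apply Lemma 6 to $\hat x$ to obtain a set $S$.
> 4. Return the point $w(S)$ with least $\Phi$.

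**Theorem 2 (Multilayer prox computation).** *For every $L\ge2$ and $\varepsilon\in(0,1]$, Algorithm 2 returns a point $w$ with*
$$\Phi(w)\le(1+\varepsilon)\frac L2\,\Phi^*.$$
*Its running time is polynomial in the input length and $1/\varepsilon$.*

*Proof.* Let $K=(1-\kappa)\mathbf 1_{S^*}+\kappa[0,1]^{\mathcal A}$, which has volume $2\nu$. On the cube, $\Psi\le\frac12\|y\|^2+\lambda g(y)$. By convexity and Lemma 5, on $K$ we have
$$\Psi\le(1+\delta)^3\Phi^*+\delta\phi_0\le(1+\delta)^4\Phi^*.$$

Suppose every query $x$ in the cube had $\psi_x(x)>(1+\delta)^4\Phi^*$. Then $\psi_x(z)\le\Psi(z)<\psi_x(x)$ for all $z\in K$. Every answer would be nonzero and valid for $K$, which contradicts $\operatorname{vol}K>\nu$.

So some query has $\psi_x(x)\le(1+\delta)^4\Phi^*$. By Lemmas 5–7, it yields a point with $\Phi\le\frac L2(1+\delta)^5\Phi^*$. Finally, $(1+\delta)^5\le e^{\varepsilon/2}\le1+\varepsilon$. ∎

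**Time complexity of Algorithm 2.** The numbers $|\mathcal A|$, $Q$ and $\log(1/\nu)$ are polynomial in the input length and $1/\varepsilon$. Hence so is the running time, with an exponent independent of the depth and the widths.

Narrow networks admit a stronger guarantee, proved in Appendix B.

**Theorem 3 (Bounded width).** *Fix $d$. If every hidden layer has at most $d$ neurons, then at any depth a point with $\Phi(w)\le(1+\varepsilon)\Phi^*$ can be found in time polynomial in the input length and $1/\varepsilon$.*

## 5. Hardness

We show that (1) contains a discrete problem of the same depth.

**Definition 1 (Layered labeling).** An instance is a directed multigraph with layers $V_0=\{s\},V_1,\dots,V_L=\{t\}$, whose arcs go from one layer to the next. Each arc $a$ has a *gain* $b_a\in\{0,\dots,B\}$, and there is a target $T\in\{0,\dots,LB\}$. A *labeling* is an integer function $\theta$ on the vertices with $\theta(s)=0$ and $\theta(t)=T$. It *violates* $a=(u,v)$ if $\theta(v)<\theta(u)+b_a$. The least number of violated arcs is denoted by $\mathrm{OPT}$.

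**Remark 1 (Clipping).** Clipping the labels of each layer $l$ to $[(l-L)B,\,lB]$ creates no violation, since both endpoints grow by $B\ge b_a$ per layer. It also fixes the labels of $s$ and $t$. Thus $LB+1$ labels per layer suffice.

**Lemma 8 (Embedding).** *Fix $L$, $B$ and $\varepsilon\in(0,1)$. From a layered labeling instance one can construct in polynomial time an instance of (1) with the same $L$, such that every minimizer $w^*$ satisfies*
$$\mathrm{OPT}-\varepsilon\le\|w^*-y\|^2\le2\Phi^*\le\mathrm{OPT}+\varepsilon.$$
*The numerators and denominators of $y$ and $\lambda$ are polynomially bounded.*

The difficulty is that one number $y_e$ determines both the cost of deleting an edge and its effect on the path products. We separate the two by replacing each arc with an expander whose degree encodes the gain. The proof is in Appendix C.

**Lemma 9 (Independent sets).** *Fix $L\ge3$. From a graph with $n$ vertices and independence number $\alpha$, one can construct in polynomial time an instance with $B=T=1$ and $\mathrm{OPT}=2n-\alpha$.*

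*Proof.* We adapt the vertex cover reduction of Baier et al. (2010). A *heavy arc* will mean $2n+1$ parallel arcs of gain $0$. Create a chain of heavy arcs $t_3\to\dots\to t_L=t$. For each vertex $i$, create $u_i\in V_1$ and $v_i\in V_2$, a path $s\to u_i\to v_i\to t_3$ of single arcs of gain $1$, and heavy arcs $s\to u_i$ and $v_i\to t_3$. For each edge $ij$, add a heavy arc $u_i\to v_j$.

Given an independent set $I$, label the chain by $1$. Label $(u_i,v_i)$ by $(1,0)$ for $i\in I$ and by $(0,1)$ otherwise. This violates $2n-|I|$ arcs.

An optimal labeling therefore violates no heavy arc, so $\theta(u_i)\ge0$ and $\theta(v_i)\le\theta(t_3)\le1$. If the middle arc of the $i$-th path is satisfied, then $(u_i,v_i)$ has labels $(0,1)$ and both other arcs are violated. Hence each path has a violation, and it has only one just when $\theta(u_i)\ge1$ and $\theta(v_i)\le\theta(t_3)-1\le0$. The heavy arcs $u_i\to v_j$ force these indices to form an independent set. ∎

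**Lemma 10 (Linear gap).** *Assume the UGC. For fixed $L\ge3$ and $1\le r<L/3$, there is a constant $B$ for which it is NP-hard, given an instance and a number $c\ge1$, to distinguish $\mathrm{OPT}\le c$ from $\mathrm{OPT}>rc$.*

The proof is in Appendix D.

**Theorem 4 (Hardness of the prox).** *Fix $L\ge3$.*

1. *Approximating $\Phi^*$ within any constant factor below $4-2\sqrt2\approx1.1716$ is NP-hard.*
2. *Under the UGC, the same holds for any constant factor below $\max\{L,4\}/3$.*

*Proof.* For every small $\zeta>0$ it is NP-hard to distinguish $\alpha\ge(1-1/\sqrt2-\zeta)n$ from $\alpha\le\zeta n$ (Khot, Minzer and Safra, 2017; 2018). By Lemma 9, the gap in $\mathrm{OPT}$ tends to $2/(1+1/\sqrt2)=4-2\sqrt2$.

Under the UGC, $1-1/\sqrt2$ can be replaced by $1/2$ (Khot and Regev, 2008), which gives $4/3$. Lemma 10 gives $L/3$. Lemma 8, with small $\varepsilon$, transfers each gap to $\Phi^*$. ∎

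It is also hard to get near the proximal point itself.

**Corollary 1.** *Fix $L\ge3$. Unless P = NP, no polynomial-time algorithm always finds $w$ with $\|w-w^*\|\le\kappa\|y-w^*\|$ for some minimizer $w^*$, where $\kappa=0.03$. Under the UGC this holds for every $0\le\kappa<(\sqrt L-\sqrt3)/(\sqrt L+\sqrt3)$.*

*Proof.* For such a point, $\|w-y\|$ lies between $(1-\kappa)\|w^*-y\|$ and $(1+\kappa)\|w^*-y\|$. By Lemma 8, this resolves any constant gap in $\mathrm{OPT}$ larger than $(1+\kappa)^2/(1-\kappa)^2$. ∎

Returning $y$ unchanged achieves $\kappa=1$, so the second bound is asymptotically sharp as $L$ grows.

**Remark 2 (Small steps).** On $[0,y]$, $g$ is a polynomial with nonnegative coefficients. If $H$ is its Hessian at $y$ and $\lambda\|H\|<1$, then $\Phi$ is strongly convex on this box. Theorem 4 concerns unrestricted $\lambda$, as the shallow theorem does, and does not exclude methods with sufficiently small steps.

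## 6. Related Work

Path-norms were introduced by Neyshabur et al. (2015). The closest earlier results are Theorems 3 and 4 of Latorre et al. (2020). For deep networks those authors proposed summing the path-norms of disjoint pairs of layers, which is a different regularizer. Latorre (2021) treated deep networks of unit width, and Latorre et al. (2023) gave a proximal gradient framework for general architectures. Yang et al. (2022) and Biswas (2024) simplify path-type penalties by normalizing weights.

Median pivoting is familiar from linear-time projection onto the $\ell_1$-ball (Brucker, 1984; Duchi et al., 2008). There the derivative is monotone. Lemma 4 uses its piecewise convexity instead.

Layered labeling is a form of length-bounded cut (Baier et al., 2010). Lee (2017), building on Svensson (2013) and Guruswami and Lee (2016), proved under the UGC that the directed problem is hard within a factor linear in the length bound. Appendix D follows his cyclic-shift test. It uses many gains at once, in the spirit of the gap instance of Aharoni et al. (1996), to obtain the constant $1/3$ per layer. The connection to the path-norm is made by Lemma 8.

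A proof of the UGC has been announced (OpenAI, 2026). We do not rely on it, and keep the hypothesis explicit wherever it is used.

## 7. Future Work

The optimal factor remains undetermined between $\max\{L,4\}/3$ and $L/2$. For two hidden layers this is the interval from $4/3$ to $3/2$. Algorithm 2 relies on the ellipsoid method and is not meant for a training loop, so a fast solver for $\Psi$ would be useful. We have also not studied the convergence of proximal gradient methods whose steps carry only a multiplicative guarantee.

## A. Proof of the Lower Bound in Theorem 1

An algebraic computation tree uses real constants, arithmetic, square roots and sign tests. If it decides membership in a subset of $\mathbb R^d$ with $N$ connected components, its depth is $\Omega(\log N)-O(d)$ (Ben-Or, 1983).

Assume $p\le m$. Producing the output takes $\Omega(nm)$ operations, so we may assume that $p$ exceeds a large absolute constant. Put
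$$K=\lfloor(p/9)^{1/4}\rfloor,\qquad q=K^4,\qquad\lambda^{-2}=mq.$$

**An instance with nearly constant $F$.** For $0\le i<q$ let
$$k_i=q+i+\frac qK\Big\lfloor\frac{iK}q\Big\rfloor<3q.$$
Choose $x$ so that $x_k-x_{k+1}=1/(\lambda kq)$ when $k$ is one of the $k_i$, and $x_k=x_{k+1}$ otherwise. Then $I_{k_i}=[i/q,(i+1)/q]$, $\tau_p=1$ and $A(1)=A'(1)=0$.

On $I_{k_i}$ we have $A''=a_i:=mq/k_i$. Here $a_0=m$ and
$$a_{i-1}-a_i\ge\frac{m(k_i-k_{i-1})}{9q}.$$
This difference is always at least $1$. It is at least $m/(9K)$ when $i/q$ is a multiple of $1/K$.

Consider the step function that equals $\lceil a_i\rceil$ on an initial part of $I_{k_i}$ and $\lfloor a_i\rfloor$ on the rest, with mean $a_i$ on that interval. It is integer-valued and nonincreasing, and it starts at $m$. Hence, for some $y^0\in(0,1]^m$, it agrees almost everywhere with $\#\{j:y_j^0>\tau\}=G_{y^0}''(\tau)$.

Let $F_0=A-G_{y^0}$. Then $F_0(1)=F_0'(1)=0$ and $|F_0''|\le1$, and $F_0''$ has mean zero on each $I_{k_i}$. It follows that $|F_0'|\le1/q$ and $|F_0|\le1/q$ on $[0,1]$.

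Each of the values $1/K,\dots,(K-1)/K$ occurs in $y^0$ at least $m/(9K)-2\ge r:=\lceil m/(18K)\rceil$ times. Select $r$ occurrences of each. They form a vector $z^0$ of dimension $d=r(K-1)$, with $m/36\le d\le m$.

**A set with many components.** Let $y(z)$ be $y^0$ with the selected entries replaced by $z$, and define
$$\mathcal S=\Big\{z\in[0,1]^d:\ \sum_jz_j^3=\sum_j(z_j^0)^3,\quad\min_{[0,1]}\,(A-G_{y(z)})\ge-1/q\Big\}.$$
By Lemma 2, membership can be decided from a solution of (2) with $O(m)$ further operations. Every permutation of $z^0$ lies in $\mathcal S$.

For $z\in\mathcal S$ put $\Delta=G_z-G_{z^0}$. Then $\Delta\le2/q$. Since $\int_0^1G_z=\frac16\sum_jz_j^3$, we also have $\int_0^1\Delta=0$. Thus $\int_0^1|\Delta|\le4/q$.

For $0\le k<K$, take a smooth $\varphi\ge0$ supported in $(k/K,(k+1)/K)$, equal to $1$ at the midpoint, with $|\varphi'''|\le CK^3$ for an absolute constant $C$. Taylor's formula gives $\varphi(s)=\frac12\int_0^1(s-\tau)_+^2\varphi'''(\tau)\,d\tau$. As $\varphi$ vanishes on the entries of $z^0$,
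$$\sum_j\varphi(z_j)=\int_0^1\Delta\,\varphi'''\le\frac{4C}K<1.$$
So no coordinate of a point of $\mathcal S$ equals a midpoint $(k+\frac12)/K$. Distinct permutations of $z^0$ therefore lie in distinct components. Their number is $d!/(r!)^{K-1}\ge((K-1)/e)^d$.

With $n$ hidden neurons we can decide membership in $\mathcal S^n$. Ben-Or's bound gives depth $\Omega(nm\log K)-O(nm)=\Omega(nm\log p)$. ∎

## B. Proof of Theorem 3

Let $Y_l$ be the $l$-th layer of $y$. For nonnegative vectors $a,b$ and $l<L$, define
$$C_l(a,b)=\min_{W\ge0,\ Wa\le b}\tfrac12\|W-Y_l\|_F^2,\qquad C_L(a)=\min_{W\ge0}\tfrac12\|W-Y_L\|_F^2+\lambda\mathbf 1^TWa.$$
These convex quadratic programs are solvable in polynomial time (Kozlov et al., 1980). For any sequence $a^0=\mathbf 1,a^1,\dots,a^{L-1}$, their solutions satisfy $W_l\cdots W_1\mathbf 1\le a^l$. They therefore form a point $w$ with
$$\Phi(w)\le\sum_{l<L}C_l(a^{l-1},a^l)+C_L(a^{L-1}).\tag{4}$$

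Assume $\varepsilon\le1$. Put $\Gamma=3(1+\|y\|_1)$, $\delta=\varepsilon/(4L)$ and $\tau=\min\{1,\varepsilon\phi_0/(2\lambda\Gamma^L)\}$. Restrict the entries of $a^1,\dots,a^{L-1}$ to the numbers $\tau(1+\delta)^j$, $j\ge0$, that are at most $2\Gamma^L$. There are polynomially many such numbers, and each $a^l$ has at most $d$ entries. Dynamic programming over the layers minimizes the right side of (4) on this grid in polynomial time.

To bound the result, take a minimizer $(W_l^*)$ of $\Phi$. Define $a^l$ by rounding each entry of $W_l^*a^{l-1}$ up to the nearest $\tau(1+\delta)^j$. Then $a^l\le(1+\delta)W_l^*a^{l-1}+\tau\mathbf 1$. The entries of $W_l^*$ sum to at most $\Gamma/3$, so by induction
$$a^l\le(1+\delta)^lW_l^*\cdots W_1^*\mathbf 1+\tau\Gamma^l\mathbf 1\le2\Gamma^L\mathbf 1.$$
This sequence lies on the grid, and each $W_l^*$ is feasible for it. The right side of (4) is then at most $(1+\delta)^L\Phi^*+\lambda\tau\Gamma^L\le(1+\varepsilon)\Phi^*$. ∎

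## C. Proof of Lemma 8

### C.1 The network

Let $M$ be the number of arcs and $\eta=\varepsilon/(5M)$. Let $\rho$ be the least power of $4$ with
$$\rho^{1/2}\ge(LB+1)M^L\eta^{-2L-1}.$$
Let $\mathbb F$ be the field with $\rho^2$ elements. Put $Z=(\mathbb F^2)^{B+1}$ and $N=|Z|$, and write $z=(\alpha_i,\beta_i)_{i\le B+1}$ for a point of $Z$. All these sizes are polynomial in $M$.

The neurons of layer $l$ are the pairs in $V_l\times Z$. Assign distinct elements $\gamma_a\in\mathbb F$ to the arcs, and let $k_a=B+1-b_a\ge1$. The *bundle* of $a=(u,v)$ consists of the edges from $(u,z)$ to $(v,z')$ with
$$\beta_i+\beta_i'=\alpha_i\alpha_i'+\gamma_a\qquad(1\le i\le k_a).$$
It is regular of degree $D_a=N\rho^{-2k_a}$. The equation for $i=1$ makes the bundles of parallel arcs disjoint.

Give each edge of this bundle the weight $y_a=\rho^{k_a}/N$, and give edges outside all bundles weight $0$. Then
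$$ND_ay_a^2=1,\qquad D_ay_a=\rho^{b_a-B-1}.\tag{5}$$
Finally, set $\lambda=\rho^{L(B+1)-T-1/2}/N$.

**Mixing.** For $P,P'\subseteq Z$, the fraction of a bundle lying in $P\times P'$ differs from $|P||P'|/N^2$ by at most $1/\rho$.

To see this, let $\mathsf A$ be the point–line incidence matrix on $\mathbb F^2$ defined by one equation. Counting common neighbors gives $\mathsf A\mathsf A^T=|\mathbb F|\,\mathsf I+\mathsf J-\mathsf I\otimes\mathsf J$, where $\mathsf I$ and $\mathsf J$ are identity and all-ones matrices of the appropriate sizes. So $\mathsf A/|\mathbb F|$ has norm at most $|\mathbb F|^{-1/2}=1/\rho$ on the complement of the constants. The normalized matrix of a bundle is a tensor product of such matrices and averaging matrices, and has the same bound. Apply it to the indicators of $P$ and $P'$.

### C.2 Upper bound

Take an optimal labeling. Set the bundles of its violated arcs to zero and leave the other weights equal to $y$. By (5), the squared distance to $y$ is $\mathrm{OPT}$.

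An $s$–$t$ path of satisfied arcs has total gain $b\le T$. It contributes $\lambda N\prod_aD_ay_a=\rho^{b-T-1/2}$ to $\lambda g$. There are at most $M^L$ paths, so
$$2\Phi^*\le\mathrm{OPT}+2M^L\rho^{-1/2}\le\mathrm{OPT}+\varepsilon.$$

### C.3 Lower bound

Let $w$ be a minimizer. Then $w\ge0$ and $\lambda g(w)\le\Phi(0)=M/2$. Define $f=1$ on the input neurons and $f(\nu)=\rho^{B+1}\sum_{e=(\mu,\nu)}w_ef(\mu)$ on the others. Then
$$\lambda g(w)=\rho^{-T-1/2}\,\frac1N\sum_zf(t,z).\tag{6}$$
Give a neuron $\nu$ of layer $l$ the label $\theta(\nu)=\lfloor\log_\rho(\eta^{-2l}f(\nu))\rfloor$, or $-\infty$ if $f(\nu)=0$. The inputs have label $0$.

Call an edge $e=(\mu,\nu)$ in the bundle of $a$ *cut* if $w_e<\eta y_a$, and *bad* if $\theta(\nu)<\theta(\mu)+b_a$. Let $\chi_a$ be the fraction of the bundle that is cut. By (5),
$$\|w-y\|^2\ge(1-\eta)^2\sum_a\chi_a\ge\sum_a\chi_a-2\eta M.\tag{7}$$

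**Few bad edges are uncut.** Suppose $\nu$ lies in layer $l$ and has finite label $k$. A bad edge into $\nu$ has $\theta(\mu)\ge k+1-b_a$. If it is uncut, it contributes to $f(\nu)$ at least
$$\rho^{B+1}\cdot\eta y_a\cdot\eta^{2l-2}\rho^{k+1-b_a}=\eta^{2l-1}\rho^{k+1}/D_a.$$
Since $f(\nu)<\eta^{2l}\rho^{k+1}$, the bundle has fewer than $\eta D_a$ such edges into $\nu$. If $f(\nu)=0$ it has none, because a bad edge has $f(\mu)>0$. So at most a fraction $\chi_a+\eta$ of the bundle is bad.

**Fixing the outputs.** An output with label above $T$ has $f\ge\eta^{2L}\rho^{T+1}$. By (6), the fraction of such outputs is at most $M\eta^{-2L}\rho^{-1/2}\le\eta$. Reset all output labels to $T$. Only lowered labels can create bad edges, so by regularity the bad fraction of each bundle is now at most $\chi_a+2\eta$. Next clip the labels as in Remark 1. This makes them finite and creates no bad edge.

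**Sampling a labeling.** For each vertex $v$ draw $z_v\in Z$ uniformly and independently, and label $v$ by $\theta(v,z_v)$. The pairs $(z_u,z_v)$ that violate $a=(u,v)$ form a disjoint union of at most $LB+1$ product sets, one for each label of $u$. By mixing, $a$ is violated with probability at most
$$\chi_a+2\eta+(LB+1)/\rho\le\chi_a+3\eta.$$
Together with (7), this gives $\mathrm{OPT}\le\|w-y\|^2+5\eta M=\|w-y\|^2+\varepsilon$. ∎

## D. Proof of Lemma 10

### D.1 Tools

We use the UGC in its standard regular form (Khot, 2002; Khot and Regev, 2008). A game is a biregular bipartite graph on $U\cup V$ with a permutation $\pi_{uv}$ of $[R]$ on each edge. An assignment $\Lambda$ satisfies $uv$ if $\pi_{uv}(\Lambda(v))=\Lambda(u)$. The conjecture states that for every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish games where a fraction $1-\zeta$ of the edges can be satisfied from games where at most a fraction $\zeta$ can.

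Let $X$ be a large multiple of $3$. Put $q=LX/3$, $\Omega=\{0,\dots,q-1\}$ and $\mu=1/(8X)$. Let $P$ be the walk on the path $\Omega$ that moves to each neighbor with probability $1/4$ and otherwise stays. It is symmetric, and its nontrivial eigenvalues have modulus below $1$.

For $f:\Omega^R\to[0,1]$ with orthogonal decomposition $f=\sum_{S\subseteq[R]}f_S$ under the uniform measure, let $I_i^{\le k}(f)=\sum_{S\ni i,\,|S|\le k}\|f_S\|_2^2$. This low-degree influence is convex in $f$, is at most $1$, and satisfies $\sum_iI_i^{\le k}(f)\le k$.

Theorem 3.1 of Dinur et al. (2009) provides $\gamma,\tau>0$ and $k$, independent of $R$, such that for all $f,f':\Omega^R\to[0,1]$,
$$\mathbb Ef\ge\mu,\quad\mathbb Ef'\ge\mu,\quad\max_iI_i^{\le k}(f)<\tau\quad\Longrightarrow\quad\langle f,P^{\otimes R}f'\rangle\ge\gamma.\tag{8}$$
Put $H=\lceil LX/\gamma\rceil$. We choose $\zeta$ last, sufficiently small in terms of these constants.

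### D.2 The instance

For $0<l<L$ let $V_l=\{l\}\times V\times\Omega^R$. Write $[l,u,v,z]$ for the vertex $(l,v,z\circ\pi_{uv})$, where $(z\circ\pi)_j=z_{\pi(j)}$. For $l=0$ this symbol means $s$, and for $l=L$ it means $t$. The target is $T=q-1$.

Draw $u\in U$, two neighbors $v,v'$ of $u$, and $z\in\Omega^R$, uniformly and independently. Each layer $l=1,\dots,L$ receives the following families of arcs, weighted in proportion to their probabilities.

- For each $b\in\{1,\dots,X\}$, *light arcs* of gain $b$ and total weight $1$ go from $[l-1,u,v,z]$ to $[l,u,v',z+b\mathbf 1\bmod q]$.
- *Heavy arcs* of gain $-1$ and total weight $H$ go from $[l-1,u,v,z]$ to $[l,u,v',z']$, where $z'$ is one step of $P^{\otimes R}$ from $z$.

The weights have a polynomially bounded common denominator, so they can be replaced by parallel arcs. Adding $1$ to all gains, $l$ to the labels of layer $l$, and $L$ to $T$ gives an equivalent instance of Definition 1 with $B=X+1$. We analyze the weighted, unshifted form. By Remark 1, it suffices to consider labelings with at most $C=L(X+1)+1$ values per layer.

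### D.3 Completeness

Suppose $\Lambda$ satisfies a fraction $1-\zeta$ of the edges. Label $(l,v,z)$ by $z_{\Lambda(v)}$. With probability at least $1-2\zeta$, both $uv$ and $uv'$ are satisfied. In that case the heavy arc is satisfied. The light arc of gain $b$ is satisfied unless $z_{\Lambda(u)}+b\ge q$, which has probability $b/q$. Both statements also hold in the first and last layers. The violated weight is thus at most
$$\frac{LX(X+1)}{2q}+2\zeta L(X+H)\le\frac32X+2.\tag{9}$$

### D.4 Soundness

Suppose no assignment satisfies more than a fraction $\zeta$, and fix a labeling $\theta$. Define
$$f_{l,v,j}(z)=\mathbb 1[\theta(l,v,z)\ge j],\qquad f_{l,u,j}(z)=\mathbb E_{v\sim u}\,f_{l,v,j}(z\circ\pi_{uv}).$$
For $l=0$ and $l=L$ these are the constant functions given by the labels of $s$ and $t$. Call $u$ *influential* if $I_i^{\le k}(f_{l,u,j})\ge\tau$ for some $l,j,i$.

**Few vertices are influential.** We use the decoding of Khot et al. (2007). Assign such a coordinate $i$ to each influential $u$. By convexity, at least a fraction $\tau/2$ of its neighbors $v$ satisfy $I^{\le k}_{\pi_{uv}^{-1}(i)}(f_{l,v,j})\ge\tau/2$. For each $v$, at most $2kLC/\tau$ coordinates have influence at least $\tau/2$ on some $f_{l,v,j}$. Assign one of them to $v$ at random, if there is any.

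If a fraction $\iota$ of $U$ is influential, this satisfies in expectation a fraction at least $\iota\tau^2/(4kLC)$ of the edges. Hence $\iota\le1/X$ for small $\zeta$.

**The other vertices are expensive.** Fix a non-influential $u$. We show that the violated weight, conditional on $u$, is at least $LX/2-2L$.

Let $\Theta_l$ be the label of $[l,u,v,z]$ for random $v$ and $z$, and put
$$\alpha_l=\min\{j:\Pr[\Theta_l\le j]\ge\mu\},\qquad\beta_l=\max\{j:\Pr[\Theta_l\ge j]\ge\mu\}.$$
Then $\alpha_l\le\beta_l$, and $\Theta_l$ lies outside $[\alpha_l,\beta_l]$ with probability less than $2\mu$.

Suppose first that $\alpha_l\le\beta_{l-1}-2$ for some $l$. Apply (8) to $f=f_{l-1,u,\beta_{l-1}}$ and $f'=1-f_{l,u,\alpha_l+1}$. With probability at least $\gamma$, the heavy arc of layer $l$ has tail label at least $\beta_{l-1}$ and head label at most $\alpha_l$. It is then violated, so the violated weight is at least $H\gamma\ge LX$.

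We may therefore assume
$$\alpha_l\ge\beta_{l-1}-1\qquad(1\le l\le L).\tag{10}$$
Let $\bar\Theta_l$ be $\Theta_l$ clipped to $[\alpha_l,\beta_l]$, and let $m_l=\mathbb E\bar\Theta_l$. Let $p_{l,b}$ be the probability that the light arc of gain $b$ in layer $l$ is satisfied. Its endpoint labels are distributed as $\Theta_{l-1}$ and $\Theta_l$, so
$$p_{l,b}\le4\mu+\min\big\{\Pr[\bar\Theta_l-\alpha_{l-1}\ge b],\ \Pr[\beta_l-\bar\Theta_{l-1}\ge b]\big\}.$$
By (10), both differences are integers that are at least $-1$. Any such variable $Y$ satisfies $\sum_{b\ge1}\Pr[Y\ge b]\le\mathbb EY+1$. Bounding the minimum by the average gives
$$\sum_{b=1}^Xp_{l,b}\le\tfrac32+\tfrac12(m_l-m_{l-1})+\tfrac12(\beta_l-\alpha_{l-1}).$$
Again by (10),
$$\beta_l-\alpha_{l-1}\le(\beta_l-\beta_{l-1})+(\alpha_l-\alpha_{l-1})+1.$$
Each of the sequences $m_l$, $\alpha_l$ and $\beta_l$ starts at $0$ and ends at $q-1$. Summing over $l$ yields
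$$\sum_{l,b}p_{l,b}\le2L+\tfrac32q=2L+\tfrac12LX.$$
The light arcs have total weight $LX$, so the claim follows.

Every labeling thus violates weight at least $(1-1/X)(LX/2-2L)$. The ratio of this bound to (9) tends to $L/3$ as $X\to\infty$. ∎
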